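# A local law for non-negative least squares and the gap conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A$ be a periodic convolution in $d$ dimensions that is elliptic and smoothing of order $a$. Let $b=Af+\sigma W$, where $f$ is a bounded non-negative image and $W$ is Gaussian white noise. The projected Landweber method converges to the non-negative least-squares solution $x$ of $Ax=b$ on a grid of pixels. We determine the local behaviour of this unregularized solution when $a>d/2$ and the pixels, however many, have diameter at most $h=\sigma^{2/(2a+d)}$.

Where $f$ is bounded away from zero, a small ball of radius $rh$, $r\ge1$, receives a mass comparable to its volume, except with probability at most $C\exp(-cr^{2a+d})$. If $f$ is bounded away from zero everywhere, then smoothing $x$ at a width much larger than $h$ is asymptotically equivalent to linear inverse filtering, and a suitable filter attains the pointwise minimax rate. Suppose that the symbol of $A^*A$ is asymptotic to $|\xi|^{-2a}$ and the pixels are much smaller than $h$. Then, near a point where $f$ is continuous and positive, the magnified image converges in law to a stationary random measure depending only on $a$ and $d$. For $a\le d/2$, in contrast, the expected total intensity of $x$ diverges as the grid is refined.

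The main tool is a deterministic estimate for obstacle problems of higher order. It also proves the *gap conjecture* of Balabdaoui and Wellner. Near a point where a $k$-monotone density has a continuous nonzero $k$th derivative, the knots of its maximum likelihood estimator are $O_P(n^{-1/(2k+1)})$ apart. The same holds for the least-squares estimator, under an integrability condition at the origin. We obtain the pointwise limit laws of both estimators for every $k\ge2$.

## 1. Introduction

Let $T=R^d/Z^d$, and regard functions and measures on $T$ as periodic on $R^d$. Let $a>0$ and let $\ell$ be a smooth, real, even function on $R^d$ with

$$\ell(\xi)\ge c(1+|\xi|)^{2a},\qquad |\partial^\beta\ell(\xi)|\le C_\beta(1+|\xi|)^{2a-|\beta|}\quad\text{for all }\beta. \tag{1.1}$$

Denote by $L$ the Fourier multiplier with symbol $\ell$, and let $A$ be a real convolution operator on $T$ with $A^*A=L^{-1}$. An example is $A=(I-\Delta)^{-a/2}$. The data are

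$$b=Af+\sigma W,$$

where $f\ge0$ is bounded, $0<\sigma\le1$ and $W$ is Gaussian white noise.

Divide $T$ into $N$ equal cubical pixels of diameter $\delta$. The *non-negative least-squares* (NNLS) image $x$ minimizes

$$\tfrac12\|Ax\|^2-\langle b,Ax\rangle \tag{1.2}$$

over the non-negative functions that are constant on each pixel. It is the limit of the projected Landweber method, which is a particular case of Byrne's $CQ$ algorithm [7]. When $a>d/2$ we also allow $N=\infty$ and $\delta=0$, in which case the minimum is taken over all non-negative measures.

In [7, section 6] Byrne showed that, for a finite system with no non-negative solution and under a full-rank condition, the NNLS image has fewer nonzero pixels than there are equations. He concluded that refining the grid can harm the image. Likelihood maximization produces similar spikes [6, 14]. In emission tomography one accepted remedy is to iterate to convergence and smooth afterwards [12]. Whether this works depends on where the nonzero pixels fall and on how much mass they carry. Can a bright part of the object come out dark? Has the constraint destroyed information that a linear method would have kept?

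Bounds on the total number of spikes, such as those for Gaussian mixtures in [10, 13], do not answer these local questions. Nor does the theory of NNLS for sparse objects [16], since our $f$ is not sparse. In this paper we answer them for $a>d/2$, in regions where $f$ is bounded away from zero. The governing length is

$$h=\sigma^{2/(2a+d)}.$$

We also show that the restriction $a>d/2$ cannot be removed.

In [7, section 7] Byrne proposed sign constraints on the first or second differences of a time-activity curve. A sign constraint on the $k$th derivative of a curve is again a non-negativity constraint. The operator is now $k$-fold integration, and the spikes are the knots of a spline. In density estimation, the question of dark regions is then known as the *gap problem*.

The pointwise theory for monotone densities is due to Prakasa Rao [15], and that for convex densities to Groeneboom, Jongbloed and Wellner [9]. For general $k$, Balabdaoui and Wellner [3] conjectured that the gaps between knots near a fixed point are $O_P(n^{-1/(2k+1)})$, where $n$ is the sample size. Mammen and van de Geer [11] had made a similar conjecture for regression splines. In [3] the gap conjecture and the limit distributions were derived from a conjectured bound for Hermite spline interpolation, but Balabdaoui, Foucart and Wellner [2] showed that bound to be false. The global rate in Hellinger distance is known [8]. To our knowledge, the gap conjecture and the pointwise rates have remained open for $k\ge3$. We prove them in section 6.

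Our argument does not use interpolation at the knots. We treat the Kuhn–Tucker conditions as an obstacle problem for the multiplier $\lambda$, and show that if $\lambda$ is small on one ball then, after rescaling, it is smaller still on a smaller ball. No maximum principle is available for $a>1$. In its place we use an energy estimate together with an interpolation inequality, an idea that Bernis [5] used to prove compactness of supports for higher-order equations. Iterating such an estimate down to a microscopic scale is familiar from homogenization [1].

## 2. The local law

This section is deterministic. Except in proposition 4.1, we assume from now on that $a>d/2$, and we fix $0<\alpha<\min(1,a-d/2)$. We write $B(t,R)$ for an open ball, $B_R=B(0,R)$, and $\|\cdot\|_\tau$ for the norm of $H^\tau(R^d)$. The $C^\alpha$ norm is the sum of the supremum norm and the Hölder seminorm. Positive constants $c$ and $C$ may change from line to line.

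Call a multiplier $L$ *admissible* if its symbol is real and even and, for some $\kappa\in[0,1]$,

$$\ell(\xi)\ge c|\xi|^{2a},\qquad|\partial^\beta\ell(\xi)|\le C_\beta(\kappa+|\xi|)^{2a-|\beta|} \tag{2.1}$$

for all $\beta$ and $\xi$, the origin being excepted when $\kappa=0$. This includes the operators of (1.1), and also $(-\Delta)^a$.

Let $x$ be a non-negative Radon measure and $\lambda$ a continuous function on $R^d$. The pair $(x,\lambda)$ is *$\delta$-complementary* on a set $U$ if

- every point of $U$ is within distance $\delta$ of a point at which $\lambda\ge0$;
- every point of $U\cap\operatorname{supp}x$ is within distance $\delta$ of a point at which $\lambda\le0$.

Given a centre $t$, we magnify by setting

$$x^R(E)=R^{-d}x(t+RE),\qquad \lambda^R(s)=R^{-2a}\lambda(t+Rs). \tag{2.2}$$

In an equation $x=f+L\lambda$, this replaces $f$ by $f(t+R\,\cdot)$ and $\ell$ by $R^{2a}\ell(\xi/R)$. For $R\le1$ the new symbol satisfies (2.1) with the same constants.

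The ball $B(t,R)$ is *$K$-regular* if

$$K^{-1}\le x^R(B_1)\le K\qquad\text{and}\qquad\|\lambda^R\|_{C^\alpha(B_1)}\le K.$$

Finally, a distribution $e$ has *size at most $\nu$ on $B(t,R)$* if on that ball it can be written as $e=p+Lz$, with $|p|\le\nu$ and $\|z^R\|_{C^\alpha(R^d)}\le\nu$. Here $z$ is magnified in the same way as $\lambda$.

**Theorem 2.1 (the local law).** *Let $L$ be admissible and $M\ge1$. There are $c_0>0$ and $K$, depending only on $d,a,\alpha,M$ and the constants in (2.1), with the following property. Let $0<R_0\le1$ and $R_j=8^{-j}R_0$. Let $\lambda$ be bounded, and suppose that on $B(t,R_0)$ the pair $(x,\lambda)$ is $\delta$-complementary and*

$$x=f+e+L\lambda,\qquad M^{-1}\le f\le M. \tag{2.3}$$

*Put $\epsilon_0=R_0^{-2a}\sup_{R^d}|\lambda|$ and $\epsilon_j=R_j^{-2a}\sup_{B(t,R_j)}|\lambda|$ for $j\ge1$. Suppose that $J\ge1$ and that the positive numbers $\omega_0,\dots,\omega_{J-1}$ satisfy*

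*(i) $\epsilon_0+\sum_{j<J}\omega_j\le c_0$;*

*(ii) for each $j<J$, we have $(\delta/R_j)^\alpha\le\omega_j^2$, and $e$ has size at most $\omega_j^2\max(1,\epsilon_j)$ on $B(t,R_j)$.*

*Then $B(t,R)$ is $K$-regular for all $R_J\le R\le R_1$.*

### 2.1. Some preliminary results

We use three standard facts about admissible operators.

First, split $\ell$ into smooth dyadic pieces, with a single piece for $|\xi|\lesssim\kappa$. The piece at frequency $\rho$ has a kernel bounded by $C_m\rho^{d+2a}(1+\rho|s|)^{-m}$, for every $m$. Summing gives

$$|Lw(s)|\le C\int|w(s')|\,|s-s'|^{-d-2a}\,ds'\qquad(s\notin\operatorname{supp}w). \tag{2.4}$$

In particular, $|L\varphi(s)|\le C_\varphi(1+|s|)^{-d-2a}$ for $\varphi\in C_c^\infty$. This defines $Lw$ by duality when $w$ grows no faster than a power less than $2a$, and (2.4) remains valid for such $w$.

Second, the lower bound in (2.1) gives, for $\tau\ge0$,

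$$\|w\|_\tau\le C(\|Lw\|_{\tau-2a}+\|w\|_0),\qquad\langle w,Lw\rangle\ge c\|w\|_a^2-C\|w\|_0^2. \tag{2.5}$$

Third, since $2a>1$, we have $|\ell(\xi)-\ell(\xi')|\le C(1+|\xi-\xi'|)^{2a}(1+|\xi'|)^{2a-1}$. The inequalities of Peetre and Young then show that, for $\chi\in C_c^\infty$, the commutator $[L,\chi]w=L(\chi w)-\chi Lw$ satisfies

$$\|[L,\chi]w\|_{\tau-2a}\le C_{\chi,\tau}\|w\|_{\tau-1}. \tag{2.6}$$

Recall also that $H^a\subset C^\alpha$, so that finite measures belong to $H^{-a}$.

**Lemma 2.1.** *Let $u$ be continuous and vanish outside $B_8$, with $|u|\le\epsilon\le1$. Suppose that $Lu$ agrees on $B_4$ with a signed measure $\mu$, and that $|\mu|(B_4)\le M_1$. Then*

$$\|u\|_{C^\alpha(B_3)}\le C. \tag{2.7}$$

*If the positive part of the measure $u\mu$ also satisfies $(u\mu)^+(B_2)\le M_1\epsilon^2$, then, for every $\eta>0$,*

$$\|u\|_{C^\alpha(B_1)}^2+|u\mu|(B_1)\le C_\eta\,\epsilon^{2-\eta}. \tag{2.8}$$

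*The constants depend on $M_1$, but not on $u$ or $\epsilon$.*

**Proof.** For smooth cut-off functions with values in $[0,1]$, write $\chi\prec\chi'$ if $\chi'=1$ near the support of $\chi$. If $\chi\prec\chi'$ are supported in $B_4$, then

$$L(\chi u)=\chi\mu-\chi L((1-\chi')u)+[L,\chi](\chi'u). \tag{2.9}$$

By (2.4), the middle term is a compactly supported function bounded by $C\epsilon$. From (2.5) and (2.6) we obtain

$$\|\chi u\|_\tau\le C(1+\|\chi'u\|_{\tau-1}),\qquad 0\le\tau\le a.$$

Start from $\|u\|_0\le C$ and apply this $\lceil a\rceil$ times, with nested cut-offs. We find that $\|\chi_0u\|_a\le C$ for a cut-off $\chi_0$ equal to one on $B_3$. This gives (2.7).

Now choose $\chi_0\succ\chi_1\succ\dots\succ\chi_m$, with $\chi_1$ supported in $B_2$ and $\chi_m=1$ on $B_1$. In (2.9) take $\chi=\chi_i$ and $\chi'=\chi_{i-1}$, and pair both sides with $\chi_iu\in H^a$. This gives

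$$c\|\chi_iu\|_a^2\le\int\chi_i^2u\,d\mu+C\epsilon^2+C\|\chi_iu\|_a\|\chi_{i-1}u\|_{a-1}.$$

Since $u\mu=2(u\mu)^+-|u\mu|$, it follows that

$$\|\chi_iu\|_a^2+\int\chi_i^2\,d|u\mu|\le C\big(\epsilon^2+\|\chi_{i-1}u\|_{a-1}^2\big). \tag{2.10}$$

Let $\theta=\min(1,1/a)$. Interpolation between $L^2$ and $H^a$ gives

$$\|\chi_{i-1}u\|_{a-1}\le C\epsilon^\theta\|\chi_{i-1}u\|_a^{1-\theta}.$$

By induction, the left side of (2.10) is at most $C\epsilon^{2-2(1-\theta)^i}$. Taking $m$ with $2(1-\theta)^m\le\eta$, we obtain (2.8). □

The next proposition is the key step. Positivity of the image controls the integral of $|u|$ by an energy that is quadratic in $u$, and this produces an exponent greater than one.

**Proposition 2.1.** *There is $\gamma>0$ with the following property. Let $u$ be continuous and vanish outside $B_8$, with $|u|\le\epsilon\le1$. Suppose that*

$$x=f_*+Lu\quad\text{and}\quad(2M)^{-1}\le f_*\le2M\qquad\text{on }B_5.$$

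*Suppose also that $(x,\lambda)$ is $\delta$-complementary on $B_2$, that $\delta^\alpha\le\epsilon^2$, and that $|u-\lambda|\le\epsilon^2$ on $B_3$. Then*

$$\sup_{B_1}|\lambda|\le C\epsilon^{1+\gamma},\qquad c-C\epsilon\le x(B_1)\le C,\qquad\|u\|_{C^\alpha(B_1)}\le C.$$

**Proof.** Test the equation with a cut-off supported in $B_5$ and equal to one on $B_4$. This gives $x(B_4)\le C$. A cut-off supported in $B_1$ gives $x(B_1)\ge c-C\epsilon$. Hence (2.7) holds, with $\mu=x-f_*$.

By (2.7) and complementarity,

$$u\ge-C\epsilon^2\ \text{ on }B_2,\qquad u\le C\epsilon^2\ \text{ on }B_2\cap\operatorname{supp}x. \tag{2.11}$$

Since $(u\mu)^+\le u^+x+u^-f_*$, the second hypothesis of lemma 2.1 is satisfied. Put $D=C_\eta^{1/2}\epsilon^{1-\eta/2}$, with $C_\eta\ge1$. Then $\|u\|_{C^\alpha(B_1)}\le D$ and $|u\mu|(B_1)\le D^2$.

Integrate the identity $uf_*=ux-u\mu$ over $B_1\cap\{u>0\}$. Together with (2.11), this gives

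$$\int_{B_1}|u|\le CD^2.$$

Suppose that $|u(s)|=y>0$ at a point $s\in B_1$. Then $y\le D$, and $|u|\ge y/2$ at all points of $B_1$ within $(y/2D)^{1/\alpha}$ of $s$. Therefore $y(y/D)^{d/\alpha}\le CD^2$, that is,

$$y\le CD^{1+\alpha/(\alpha+d)}.$$

For $\eta$ small enough, the right side is at most $C\epsilon^{1+\gamma}$, with $0<\gamma<1$. Finally, $|\lambda|\le|u|+\epsilon^2$ on $B_1$. □

### 2.2. Proof of the local law

We show by induction that

$$\epsilon_{j+1}\le\tfrac12(\epsilon_j+\omega_j),\qquad 0\le j<J. \tag{2.12}$$

Assume this for all indices less than $j$. Summing, we have

$$\sum_{i\le j}\epsilon_i\le2\epsilon_0+\sum_{i<j}\omega_i\le2c_0.$$

We take $c_0\le1/2$, so that $\epsilon_j\le1$. By (ii) we may then write $e=p+Lz$ on $B(t,R_j)$, with size at most $\omega_j^2$.

Magnify with $R=R_{j+1}$, so that $B(t,R_j)$ becomes $B_8$, and keep the letters $f$, $p$ and $L$ for the transformed objects. We have

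$$\sup_{B_8}|\lambda^R|\le8^{2a}\epsilon_j,\qquad\|z^R\|_{C^\alpha(R^d)}\le8^{2a}\omega_j^2.$$

Fix a cut-off $\chi$ supported in $B_8$ and equal to one on $B_6$, and set

$$u=\chi(\lambda^R+z^R),\qquad f_*=f+p+L\big((1-\chi)(\lambda^R+z^R)\big).$$

Then $x^R=f_*+Lu$ on $B_5$.

For $i\le j$ we have $|\lambda^R(s)|\le\epsilon_i(R_i/R)^{2a}$ when $|s|<R_i/R$, and for $i=0$ this bound holds everywhere. Applying (2.4) on successive annuli, we get

$$|f_*-f|\le C\Big(\omega_j^2+\sum_{i\le j}\epsilon_i\Big)\le Cc_0\qquad\text{on }B_5.$$

For small $c_0$ it follows that $(2M)^{-1}\le f_*\le2M$ there.

Let $\epsilon=8^{2a}(\epsilon_j+\omega_j)$, which is at most one for small $c_0$. Then $|u|\le\epsilon$, and $|u-\lambda^R|\le\epsilon^2$ on $B_3$, and $(\delta/R)^\alpha\le8\omega_j^2\le\epsilon^2$. Proposition 2.1 gives

$$\epsilon_{j+1}\le C(\epsilon_j+\omega_j)^{1+\gamma}.$$

This implies (2.12) if $c_0$ is small enough. None of the conditions on $c_0$ depends on $j$.

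Since $\lambda^R=u-z^R$ on $B_1$, the other conclusions of proposition 2.1 show that, for small $c_0$, the ball $B(t,R_{j+1})$ is regular with a constant independent of $j$. An intermediate radius is handled by comparison with the two neighbouring radii $R_j$, at the cost of enlarging $K$. □

## 3. The limit of the projected Landweber method

We return to problem (1.2). The field $Z=A^*W$ is stationary and Gaussian, and its Fourier coefficients have variances $1/\ell(2\pi m)$, $m\in Z^d$. Since $a>d/2$, it is continuous. Up to a constant, (1.2) equals

$$\tfrac12\|A(x-f)\|^2-\sigma\int Z\,dx.$$

On non-negative measures this functional is strictly convex and weak* lower semicontinuous, and it grows quadratically with $x(T)$. So there is a unique minimizer for $N=\infty$ as well.

Let

$$\lambda=A^*(Ax-b)=L^{-1}(x-f)-\sigma Z.$$

By the Kuhn–Tucker conditions, the mean of $\lambda$ is non-negative on each pixel and zero on each pixel where $x>0$. For $N=\infty$ we have $\lambda\ge0$, with equality on the support of $x$. In either case $(x,\lambda)$ is $\delta$-complementary on $R^d$, and

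$$x=f+e+L\lambda,\qquad e=\sigma LZ. \tag{3.1}$$

The distribution $f+e=A^{-1}b$ is the unconstrained solution.

**Theorem 3.1.** *Let $a>d/2$ and $\delta\le h$. Suppose that $0\le f\le M$ on $T$ and $f\ge M^{-1}$ on $B(t_0,2R_0)$, where $R_0\le1$. Then, for $t\in B(t_0,R_0)$ and $1\le r\le R_0/(8h)$,*

$$P\{B(t,rh)\text{ is not }K\text{-regular}\}\le C\exp(-cr^{2a+d}). \tag{3.2}$$

*For the same $t$ and every $q\ge1$,*

$$(E|\lambda(t)|^q)^{1/q}\le C_qh^{2a}. \tag{3.3}$$

*The constants do not depend on $\sigma$, $N$ or $t$, and they depend on $f$ only through $M$ and $R_0$.*

**Proof.** We need a rough global bound for $\lambda$, and a bound for the size of $e$ at each scale.

Let $S=\sigma\sup|Z|$, and let $\Pi$ denote averaging over pixels, with $\Pi=I$ if $N=\infty$. Comparing $x$ with $\Pi f$ gives

$$\tfrac12\|A(x-f)\|^2\le\tfrac12\|A(\Pi f-f)\|^2+S(x(T)+M).$$

By duality and the embedding $H^a\subset C^\alpha$, we have $\|A(\Pi f-f)\|\le C\delta^\alpha$. The zeroth Fourier coefficient gives $x(T)\le M+C\|A(x-f)\|$. Also $\sup|L^{-1}v|\le C\|Av\|$, because $\sum_m1/\ell(2\pi m)<\infty$. Therefore

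$$\sup|\lambda|\le C(\delta^\alpha+S^{1/2}+S). \tag{3.4}$$

By Fernique's theorem, $\sup|Z|$ has a Gaussian tail.

Next fix $R\le1$, and write $Z=Z_1+Z_2$, where $Z_1$ contains the frequencies $|m|\le1/R$. Put

$$Y_1(s)=R^{a+d/2}(LZ_1)(t+Rs),\qquad Y_2(s)=R^{-a+d/2}Z_2(t+Rs).$$

Choose $\alpha<\alpha'<\min(1,a-d/2)$. Summing over frequencies shows that, uniformly in $R$,

$$EY_i(s)^2\le C,\qquad E(Y_i(s)-Y_i(s'))^2\le C|s-s'|^{2\alpha'}.$$

By Kolmogorov's continuity theorem, the random variable

$$\Xi_R=\sup_{B_1}|Y_1|+\|Y_2\|_{C^\alpha(B_3)}+\int|Y_2(s)|(1+|s|)^{-d-2a}\,ds$$

has bounded mean. It is a seminorm of a Gaussian vector, so $P\{\Xi_R>y\}\le Ce^{-cy^2}$, uniformly in $R$.

Let $\chi$ be a dilate of a fixed cut-off, equal to one on $B(t,2R)$ and supported in $B(t,3R)$. Take

$$z=\sigma\chi Z_2,\qquad p=\sigma LZ_1+\sigma L((1-\chi)Z_2).$$

By (2.4) and the relation $\sigma=h^{a+d/2}$,

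$$e\text{ has size at most }C(h/R)^{a+d/2}\,\Xi_R\text{ on }B(t,R). \tag{3.5}$$

In proving (3.2) we may assume that $r$ is large, and hence that $\delta\le h\le1/r$ is small. Let $J$ be the least index with $R_J\le rh$. For $j<J$ put $i=J-1-j$, so that $R_j>8^irh$. Let

$$\omega_j^2=c_18^{-\alpha i},$$

with $c_1$ so small that $\sum\omega_j\le c_0/2$ whatever the value of $J$. For large $r$ we have $(\delta/R_j)^\alpha\le\omega_j^2$.

Since $a+d/2>1$, it follows from (3.5) that hypothesis (ii) of theorem 2.1 can fail at $j$ only if

$$\Xi_{R_j}>c\,8^{(1-\alpha)i}r^{a+d/2}.$$

The probabilities of these events sum to at most $C\exp(-cr^{2a+d})$. By (3.4), we have $P\{\epsilon_0>c_0/2\}\le C\exp(-c\sigma^{-2})$, and $\sigma^{-2}\ge r^{2a+d}$. Theorem 2.1 now gives (3.2).

If $B(t,rh)$ is regular, then $|\lambda(t)|\le K(rh)^{2a}$. Integrating (3.2) in $r$ therefore bounds the contribution to $E|\lambda(t)|^q$ from the event $|\lambda(t)|\le K(R_0/8)^{2a}$ by $Ch^{2aq}$. The complementary event has probability at most $C\exp(-c\sigma^{-2})$, and on it we use (3.4) and the Cauchy inequality. This proves (3.3). □

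## 4. Regularization by smoothing

Let $\varphi\in C_c^\infty(R^d)$ have integral one, and let $\varphi_\rho=\rho^{-d}\varphi(\cdot/\rho)$. The usual linear reconstruction at resolution $\rho\le1$ is $\varphi_\rho*A^{-1}b$. At each point it is Gaussian, with mean $\varphi_\rho*f$ and variance

$$v_\rho^2=\sigma^2\sum_m\ell(2\pi m)|\hat\varphi(2\pi\rho m)|^2\asymp(h/\rho)^{2a+d}.$$

**Theorem 4.1.** *Let $a>d/2$, $\delta\le h\le\rho\le1$ and $M^{-1}\le f\le M$ on $T$. Then, for every $t$ and every $q\ge1$,*

$$\big(E|\varphi_\rho*x(t)-\varphi_\rho*A^{-1}b(t)|^q\big)^{1/q}\le C_q(h/\rho)^{2a}.$$

*If $\rho/h\to\infty$, the right side is $o(v_\rho)$, and $(\varphi_\rho*x(t)-\varphi_\rho*f(t))/v_\rho$ converges in law to a standard normal variable.*

**Proof.** By (3.1), the difference to be estimated is $(L\varphi_\rho)*\lambda(t)$. By (2.4) and rescaling, $\int_{R^d}|L\varphi_\rho|\le C\rho^{-2a}$. The bound (3.3) now holds at every point, so Minkowski's inequality gives the first assertion. The second follows because $2a>a+d/2$. □

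**Corollary 4.1.** *Suppose, in addition, that $f$ lies in a fixed Hölder ball of order $\beta>0$, and that the moments of $\varphi$ of orders $1,\dots,\lfloor\beta\rfloor$ vanish. With $\rho=\sigma^{2/(2\beta+2a+d)}$ we have*

$$\big(E|\varphi_\rho*x(t)-f(t)|^2\big)^{1/2}\le C\sigma^{2\beta/(2\beta+2a+d)}.$$

Indeed, $|\varphi_\rho*f-f|\le C\rho^\beta$ and $v_\rho\le C\rho^\beta$.

This is the minimax rate, by the usual two-point argument. A smooth bump of width $\rho$ and height $c\rho^\beta$, with enough vanishing moments, changes $Af$ by only $O(\sigma)$ in $L^2$, so no method can detect it reliably. Thus, under these hypotheses, additional pixels do not harm the rate of the smoothed image.

The situation is different for $a\le d/2$.

**Proposition 4.1.** *Let $0<a\le d/2$, and fix $f$ and $\sigma$. Then $E\int_Tx\to\infty$ as $N\to\infty$.*

**Proof.** Now $Z$ and $\lambda$ are generalized fields, but their pixel averages are defined, and $\Pi\lambda\ge0$. Hence

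$$\|\Pi\lambda\|_{L^1}=\int_TL^{-1}(x-f)-\sigma\langle Z,1\rangle.$$

The operator $L^{-1}$ is bounded on $L^1$, since the dyadic pieces of its kernel have $L^1$ norms $O(2^{-2aj})$. From $\sigma\Pi Z=\Pi L^{-1}(x-f)-\Pi\lambda$ we obtain

$$\sigma E\|\Pi Z\|_{L^1}\le C\Big(1+E\int_Tx\Big).$$

Let $\pi_N$ be the uniform probability density on one pixel. Each pixel average of $Z$ is centred Gaussian, with variance $\sum_m|\hat\pi_N(2\pi m)|^2/\ell(2\pi m)$. By Fatou's lemma this tends to infinity, because $\sum_m1/\ell(2\pi m)=\infty$. □

Smoothing with $\varphi_\rho$ preserves total intensity, so it cannot repair this divergence.

## 5. The magnified image

Let $e$ now denote the centred Gaussian distribution on $R^d$ with

$$E\langle e,\varphi\rangle^2=\langle\varphi,(-\Delta)^a\varphi\rangle.$$

Consider the problem of finding a Radon measure $X$ and a continuous function $\Lambda$ such that

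$$\begin{gathered}X=1+e+(-\Delta)^a\Lambda,\qquad X\ge0,\qquad\Lambda\ge0,\qquad\Lambda=0\text{ on }\operatorname{supp}X,\\ \Lambda(s)=O(|s|^\eta)\text{ as }|s|\to\infty,\text{ for every }\eta>0.\end{gathered} \tag{5.1}$$

Convergence will be vague for measures and locally uniform for functions.

**Theorem 5.1.** *Let $a>d/2$. Almost surely, (5.1) has exactly one solution. This solution is a measurable function of $e$, and it is stationary.*

*Suppose that $\ell(\xi)/|\xi|^{2a}\to1$ at infinity, and that $f$ is continuous at $t_0$, with $f_0=f(t_0)>0$. Let $\sigma\to0$ and $\delta/h\to0$, and put $R=(\sigma/f_0)^{2/(2a+d)}$. Then the NNLS pair $(x^R/f_0,\lambda^R/f_0)$, magnified about $t_0$, converges in law to $(X,\Lambda)$.*

### 5.1. Uniqueness and compactness

**Lemma 5.1.** *Almost surely, (5.1) has at most one solution.*

**Proof.** Fix a cut-off $\varphi$ equal to one on $B_4$, and let $R\to\infty$ through the powers of two. The variance of $R^{-d}\langle e,\varphi(\cdot/R)\rangle$ is $CR^{-2a-d}$, so this quantity tends to zero almost surely. On that event every solution, magnified about the origin, satisfies $\int\varphi\,dX^R\to\int\varphi$. In particular, $X\ne0$ and $X^R(B_4)$ is bounded.

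Given two solutions, put $w=\Lambda_1-\Lambda_2$. Then $(-\Delta)^aw=X_1-X_2$, and

$$w\,(X_1-X_2)=-\Lambda_1X_2-\Lambda_2X_1\le0.$$

Fix $0<\eta<1$, and let $u=\chi w^R$, with $\chi$ as in section 2.2. The growth condition gives $|u|\le\epsilon:=CR^{\eta-2a}$, where $C$ may depend on the two solutions. The operator $(-\Delta)^a$ is unchanged by magnification. So, by (2.4),

$$(-\Delta)^au=X_1^R-X_2^R+p\quad\text{on }B_4,\qquad|p|\le C\epsilon.$$

For large $R$, both hypotheses of lemma 2.1 hold, with $M_1$ independent of $R$. For fixed $s$ we conclude that

$$|w(s)-w(0)|\le CR^{2a}(|s|/R)^\alpha R^{(\eta-2a)(1-\eta/2)}.$$

If $\eta$ is small, the right side tends to zero. Thus $w$ is constant, and so $X_1=X_2$. Both $\Lambda_1$ and $\Lambda_2$ vanish on the nonempty support of this measure, so $w=0$. □

**Lemma 5.2.** *Let $(X_n,\Lambda_n)$ be random pairs that are $\delta_n$-complementary on balls exhausting $R^d$, with $\delta_n\to0$. Suppose that, for all $s\in R^d$, $r\ge1$ and $q\ge1$,*

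$$\limsup_nP\{B(s,r)\text{ is not }K\text{-regular for }(X_n,\Lambda_n)\}\le C_qr^{-q}.$$

*Then the sequence is tight. Every limit in law almost surely satisfies the sign, support and growth conditions of (5.1).*

**Proof.** Regularity of $B_r$ bounds both the mass of $X_n$ and the Hölder norm of $\Lambda_n$ on that ball. Letting $r$ grow gives tightness.

By Skorokhod's theorem we may suppose that a subsequence converges almost surely. Each point of $\operatorname{supp}X$ is then a limit of points of $\operatorname{supp}X_n$, so the sign and support conditions pass to the limit.

Finally, $P\{\sup_{B(s,1)}\Lambda>Kr^{2a}\}\le C_qr^{-q}$ for every $s$. The Borel–Cantelli lemma, applied over a sufficiently fine lattice of centres, gives the growth condition. □

### 5.2. Proof of the limit theorem

Dividing $f$ and $\sigma$ by $f_0$, we may assume that $f_0=1$ and $R=h$. By theorem 3.1, lemma 5.2 applies to $(x^h,\lambda^h)$. Let $(X,\Lambda)$ be a limit in law along a subsequence.

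Let $L_h$ have symbol $h^{2a}\ell(\xi/h)$. For $\varphi\in C_c^\infty$, equation (3.1) shows that

$$\int\varphi\,dx^h-\int f(t_0+hs)\varphi(s)\,ds-\int\lambda^hL_h\varphi \tag{5.2}$$

is a centred Gaussian variable. Its variance is

$$h^d\sum_mh^{2a}\ell(2\pi m)|\hat\varphi(2\pi hm)|^2,$$

which tends to $\langle\varphi,(-\Delta)^a\varphi\rangle$.

The functions $L_h\varphi$ converge uniformly to $(-\Delta)^a\varphi$ and are bounded by $C(1+|s|)^{-d-2a}$. In the last integral of (5.2), the region $r<|s|<R_0/h$ contributes at most $Cr^{-2a}$ in absolute mean, by (3.3). The region $|s|\ge R_0/h$ contributes at most $C\sup|\lambda|$, which tends to zero in probability, by (3.4).

We may therefore pass to the limit in (5.2). It follows that $X-1-(-\Delta)^a\Lambda$ has the law of $e$, and that $(X,\Lambda)$ solves (5.1) with this realization of $e$.

We finish with the Yamada–Watanabe argument. Take two subsequential limits, and couple them so that they have the same $e$ and are conditionally independent given $e$. This is possible because $e$ is determined by countably many test functions. By lemma 5.1 the two limits coincide almost surely. Hence the limit law is unique, and the solution is a measurable function of $e$.

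The choice $A=(I-\Delta)^{-a/2}$, $f=1$ gives existence for every $a>d/2$. Stationarity follows from uniqueness and the stationarity of $e$. □

The function $\Lambda$ is not almost surely zero, since $1+e$ is not almost surely non-negative. By stationarity, $P\{\Lambda(0)>0\}>0$. Under the hypotheses of theorem 5.1, it follows that $x$ vanishes on $B(t_0,ch)$ with probability bounded away from zero, for small $c$ and $\sigma$. So the length $h$ in theorem 3.1 has the correct order.

## 6. Application to $k$-monotone densities

Let $k\ge2$. A function $g$ on $(0,\infty)$ is *$k$-monotone* if $(-1)^jg^{(j)}$ is non-negative, nonincreasing and convex for $j=0,\dots,k-2$. Let $P_n$ be the empirical measure of $n$ independent observations from a $k$-monotone density $g_0$.

The *maximum likelihood estimator* (MLE) maximizes $\int\log g\,dP_n$ over $k$-monotone densities. The *least-squares estimator* (LSE) minimizes $\frac12\int g^2-\int g\,dP_n$ over $k$-monotone functions in $L^1\cap L^2$. Let $g_n$ denote either estimator. For the LSE we assume that

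$$\int_0^\infty s^{-1/2}g_0(s)\,ds<\infty, \tag{6.1}$$

which is true whenever $g_0$ is bounded.

We use the following results of Balabdaoui and Wellner [4]. None of them depends on the spline conjecture of [3].

(a) The estimator $g_n$ exists and is a spline of degree $k-1$. Its *knots* are the atoms of the non-negative measure $x=(-1)^kg_n^{(k)}$.

(b) Put $w=1$ for the LSE and $w=g_n$ for the MLE. The function

$$\lambda_0(t)=\int_0^t\frac{(t-s)^{k-1}}{(k-1)!}\,\frac{g_n(s)\,ds-dP_n(s)}{w(s)}$$

is non-negative and vanishes at the knots. For the MLE, $g_n/w$ is read as one.

(c) Almost surely, $g_n\to g_0$ uniformly on compact subsets of $(0,\infty)$.

Write $D$ for differentiation and $I_t$ for integration from $t$. Let $Z$ now be the $(k-1)$-fold integral, from the origin, of a standard two-sided Brownian motion. Then $e=(-1)^kD^{2k}Z$ has the law specified in section 5, for $d=1$ and $a=k$. Let $(X,\Lambda)$ be the corresponding solution of (5.1), and set

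$$V=D^k(Z+\Lambda).$$

Then $(-1)^kD^kV=X-1$. By stationarity, $X$ almost surely has no atom at the origin, so $V(0),\dots,V^{(k-1)}(0)$ are defined.

**Theorem 6.1 (the gap conjecture).** *Let $k\ge2$, and let $g_n$ be the MLE or, under (6.1), the LSE. Suppose that $g_0$ is $k$ times continuously differentiable near $t_0>0$, with $f_0=(-1)^kg_0^{(k)}(t_0)>0$. Then, for every fixed $m$, the $m$ nearest knots on each side of $t_0$ lie within $O_P(n^{-1/(2k+1)})$ of $t_0$.*

*Moreover, with $h=(g_0(t_0)/(nf_0^2))^{1/(2k+1)}$,*

$$\left(\frac{g_n^{(j)}(t_0)-g_0^{(j)}(t_0)}{f_0h^{k-j}}\right)_{j=0}^{k-1}\longrightarrow\big(V^{(j)}(0)\big)_{j=0}^{k-1}\qquad\text{in law}.$$

The $j$th derivative is therefore estimated at the rate $n^{-(k-j)/(2k+1)}$, which matches the local minimax lower bound in [4]. For $j=k-1$ we use the right derivative.

Up to scaling, the process $Z+\Lambda+(-1)^ks^{2k}/(2k)!$ has the envelope, convexity and contact properties required of the limit process in [3]. We single it out by the growth condition in (5.1), in place of the conditions at infinity used there.

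**Proof.** Note that $g_0(t_0)>0$, since otherwise $g_0$ would vanish to the right of $t_0$. Fix a compact interval $U$ centred at $t_0$, near which $g_0$ and $f=(-1)^kg_0^{(k)}$ are continuous and positive. We shall apply theorem 2.1 with $d=1$, $a=k$, $\delta=0$ and

$$L=(-1)^kD^{2k},\qquad\lambda=w\lambda_0\ \text{ on }U.$$

We restrict $x$ to $U$. Since $L$ is local, we may extend $\lambda$, and the functions $z$ below, by constants outside the intervals on which they are used. By (b), the pair $(x,\lambda)$ is $0$-complementary on $U$.

*Smallness at the largest scale.* By (c), the measures $x$ converge to $f$ as distributions near $U$, and hence vaguely. Thus $x(U)\le C$ for large $n$. On $U$, the function $g_n$ is the sum of $(-1)^kI_{t_0}^kx$ and a polynomial of degree less than $k$, which must be bounded. Consequently, almost surely for large $n$,

$$g_n\ge c\quad\text{and}\quad|g_n^{(j)}|\le C\ \ (j<k)\quad\text{on }U,\qquad x(U)\le C, \tag{6.2}$$

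with nonrandom constants.

By (c) and the Glivenko–Cantelli theorem, $I_{t_0}^kD^k\lambda_0\to0$ uniformly on $U$. So $\lambda_0$ differs by $o(1)$ from a polynomial of degree less than $k$. Fix $k$ disjoint closed subintervals of $U$ of positive length. For large $n$ each contains a knot, at which $\lambda_0$ vanishes. The polynomial therefore tends to zero, and

$$\sup_U|\lambda|\to0\qquad\text{almost surely}. \tag{6.3}$$

*The equation.* We have $g_n-P_n=wD^k\lambda_0$. By the Leibniz rule,

$$wD^k\lambda_0=\sum_{j=0}^k(-1)^j\binom kjD^{k-j}(w^{(j)}\lambda_0).$$

This identity is justified by mollifying $\lambda_0$, since $w$ and $\lambda_0$ are continuous and their $k$th derivatives are measures. Hence, for any centre $t\in U$,

$$g_n-g_0=D^k(\lambda+z_t),\qquad z_t=I_t^k(P_n-g_0)+\psi_t, \tag{6.4}$$

where

$$\psi_t=\sum_{j=1}^k(-1)^j\binom kjI_t^j(w^{(j)}\lambda_0).$$

Applying $(-1)^kD^k$ to (6.4) gives (2.3), with $e=Lz_t$.

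For the LSE, $\psi_t=0$. For the MLE, suppose that (6.2) holds, that $R\le1$ and that $B(t,R)\subset U$. Then, since $k\ge2$,

$$\psi_t(t)=0,\qquad|\psi_t'|\le C\sup_{B(t,R)}|\lambda|\quad\text{on }B(t,R). \tag{6.5}$$

*The size of the noise.* Let $\Delta(R)$ be the supremum of $|P_n(F)-\int_Fg_0|$ over intervals $F\subset B(t,R)$. Condition on the number of observations in $B(t,R)$. The Dvoretzky–Kiefer–Wolfowitz inequality and the binomial moment bounds give

$$(E\Delta(R)^q)^{1/q}\le C_q(R/n)^{1/2}\qquad(nR\ge1).$$

By (6.4) and (6.5), on the event (6.2) the size of $e$ on $B(t,R_j)$ is at most

$$CR_j^{-k-1}\Delta(R_j)+C_2R_j\epsilon_j,$$

where $C_2$ does not depend on $R_0$. For $R_j\ge h$ and large $n$, the first term has $L^q$ norm at most $C_q(h/R_j)^{k+1/2}$.

Fix $r\ge1$, define $J$ and $i=J-1-j$ as in the proof of theorem 3.1, and put

$$\omega_j^2=c_18^{-\alpha i}+C_2R_j.$$

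Choose $c_1$ and $R_0$, independently of $r$ and $n$, so small that $\sum\omega_j\le c_0/2$ and $B(t_0,2R_0)\subset U$. By Markov's inequality, the probability that (6.2) holds and hypothesis (ii) fails is at most

$$C_q\sum_{i\ge0}(8^{(1-\alpha)i}r)^{-q}\le C_q'r^{-q}.$$

By (6.3), hypothesis (i) holds with probability tending to one. Theorem 2.1 now gives, uniformly for $|t-t_0|\le R_0$,

$$P\{B(t,rh)\text{ is not }K\text{-regular}\}\le C_q'r^{-q}+o(1). \tag{6.6}$$

A regular interval has positive mass, so it contains a knot. Apply (6.6) to the disjoint intervals $B(t_0\pm(2l-1)rh,rh)$, $l=1,\dots,m$, and take $r$ large. This proves the assertion about knots.

*The limit law.* Magnify about $t_0$, and put

$$X_n=x^h/f_0,\qquad\Lambda_n=\lambda^h/f_0,\qquad Z_n=z_{t_0}^h/f_0.$$

By (6.6), lemma 5.2 applies to $(X_n,\Lambda_n)$. By (6.5), the contribution of $\psi_{t_0}$ to $Z_n$ is $O_P(h)$ on compact sets.

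The local empirical process

$$s\mapsto\Big(\frac{n}{g_0(t_0)h}\Big)^{1/2}I_{t_0}(P_n-g_0)(t_0+hs)$$

converges in law to two-sided Brownian motion, since $h\to0$ and $nh\to\infty$. By our choice of $h$, its $(k-1)$-fold integral is the remaining part of $Z_n$. Thus $Z_n\to Z$ in law.

Every subsequential limit $(X,\Lambda,Z)$ of $(X_n,\Lambda_n,Z_n)$ satisfies $X=1+L(Z+\Lambda)$, and so solves (5.1) with $e=LZ$. By theorem 5.1, the pair $(X,\Lambda)$ is a fixed function of $Z$. The whole sequence therefore converges in law, and we may suppose that it converges almost surely.

By (6.4), the functions

$$V_n(s)=\frac{(g_n-g_0)(t_0+hs)}{f_0h^k}=D^k(\Lambda_n+Z_n)(s)$$

converge to $V$ as distributions. Write

$$V_n(s)=\sum_{j<k}V_n^{(j)}(0)\frac{s^j}{j!}+(-1)^kI_0^k\big(X_n-f(t_0+h\,\cdot)/f_0\big)(s).$$

Since $X_n\to X$ vaguely and $X(\{0\})=0$, the last term converges pointwise and locally boundedly to $(-1)^kI_0^k(X-1)$. The polynomial must then converge to the Taylor polynomial of $V$ at the origin. Hence $V_n^{(j)}(0)\to V^{(j)}(0)$ for all $j<k$. □

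## 7. Summary

For an elliptic periodic blur of order $a>d/2$ with white noise, the non-negativity constraint selects its own resolution, $h=\sigma^{2/(2a+d)}$. Wherever the true image is bounded away from zero, the NNLS image has mass comparable to volume on balls somewhat larger than $h$, with high probability and on every grid finer than $h$. If the true image is bounded away from zero everywhere, smoothing after convergence attains the pointwise minimax rate. For asymptotically isotropic symbols and pixels much smaller than $h$, the structure at scale $h$ near a point of continuity and positivity has a universal limit.

For $a\le d/2$, refining the grid makes the expected total intensity diverge. We have not treated the Radon transform, or Poisson likelihoods for general blurs.

The local law behind these results is deterministic. In one dimension it proves the gap conjecture, and it gives the pointwise limit laws of the $k$-monotone MLE and, under (6.1), of the LSE, at points near which the $k$th derivative is continuous and nonzero.
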